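# Limits of Conditional Distance Covariance for Certifying Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional distance covariance of Póczos and Schneider vanishes exactly under conditional independence, and one of its motivations was to assess fitted Bayesian networks. We determine when small values are enough for this purpose. For positive densities on the unit cube, we classify every pair consisting of a directed acyclic graph and a list of independence statements. Either the summed covariances bound the error of the fitted network linearly, or they can tend to zero while that error does not, even for smooth and nearly uniform densities. Here the error is a squared distance for weak convergence. A list of the first kind exists if and only if the graph has no v-structure and no induced path on four vertices. We also characterize the implications between statements that survive approximation. On Hölder balls of densities bounded away from zero, a power bound holds for every graph. We find its sharp exponent for the ordered Markov statements of each graph, and its sharp worst-case exponent for the local Markov statements.

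## 1. Introduction

A Bayesian network fitted to data rarely satisfies its independence assumptions exactly. One therefore measures the violations and hopes that small violations imply a good fit. For conditional mutual information this reasoning is valid. The Kullback–Leibler divergence from a density to its fitted network is a sum of conditional mutual informations, one for each vertex.

Póczos and Schneider proposed measures that can be estimated from Euclidean distances: the conditional distance covariance $\mathcal V(X,Y|Z)$ and correlation $\mathcal R(X,Y|Z)$. They showed that the value zero characterizes conditional independence, and they named the assessment of the local Markov property as an application. That application needs a quantitative form of their characterization. Our *main contribution* is to determine exactly when one exists. All results concern $n$ variables with a positive joint density on $[0,1]^n$.

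* We give a necessary and sufficient condition for a list of conditional distance covariances to control the fit of a graph (Theorem 10). For a single v-structure, or a Markov chain on four vertices, no list works. *Every* conditional distance covariance between disjoint groups of variables can tend to zero while the fitted network stays a fixed Wasserstein distance from the truth.
* The local Markov statements control the fit exactly when four types of induced subgraph are absent (Corollary 11).
* An approximate independence statement can be inferred only from statements with the same conditioning set (Theorem 12). With in-degrees at most $d$, controlling all d-separations therefore takes at least $2^{n-d-1}-1$ covariances.
* On a ball of $s$-Hölder densities bounded away from zero, the error is bounded by a power of the summed covariances. For the ordered Markov statements, we compute the supremum of the valid exponents for every incomplete graph (Theorem 14). For the local Markov statements and $n\ge3$, its minimum over graphs is $\min\{1,4s/(2s+n+1)\}$ (Corollary 15).

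These are properties of the population quantities, so a better estimator cannot remove the obstructions.

Section 2 discusses earlier work, Section 3 recalls the dependence measure, and Section 4 states the problem. Section 5 contains the classifications and Section 6 the exponents. The longer proofs are in the Appendix.

**Notation:** Let $V=\{1,\dots,n\}$ and $x_A=(x_v)_{v\in A}$. For a signed measure or density $\mu$, put $\mathcal F_\mu(t)=\int e^{\mathrm i\langle t,x\rangle}d\mu(x)$. The letter $M$ denotes finite positive constants that may change from line to line and never depend on the density. In a directed acyclic graph (DAG), $\mathrm{pa}(v)$ is the parent set of $v$. A *v-structure* is an induced subgraph $u\to v\leftarrow u'$. Adjacency, components and induced paths refer to the underlying undirected graph.

## 2. Related work

Distance covariance is due to Székely et al. (2007). Wang et al. (2015) developed tests from a conditional version, and Sheng and Sriperumbudur (2019) related it to kernel measures. Neykov et al. (2023) studied conditional independence testing in Wasserstein distance. These papers treat one independence statement at a time.

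The closest work on combining approximate statements uses mutual information. Kenig (2021) proved, for discrete variables, that the conditional mutual information of any d-separation is at most the sum over the ordered Markov statements. Kenig and Suciu (2020) showed that some valid implications have no such linear bound, and Kenig (2023) gave a negative result for Markov networks. Daskalakis and Pan (2017) and Ding et al. (2021) bound a divergence between two laws by local divergences when both laws already factorize over the graph. None of these results decides whether small distance-based dependence implies a good fit.

We borrow several ideas. Conditional independence is not preserved by weak limits (Lauritzen, 1996, 2024), and Shah and Peters (2020) hid information in the low-order digits of the conditioning variable to prove that testing it is hard. Lemma 7 is a form of their device. Parity distributions come from the completeness theory for marginal independence (Geiger et al., 1991). Lemma 8 combines them with additive secret sharing and inclusion–exclusion. The undirected graphs that emerge are the trivially perfect graphs (Wolk, 1965; Golumbic, 1978). The upper bounds in Section 6 use standard multiscale interpolation.

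## 3. Conditional Distance Covariance

Let $X\in[0,1]^a$ and $Y\in[0,1]^b$, and put $\mu=P_{X,Y}-P_X\otimes P_Y$.

**Definition 1 (Székely et al.; Póczos and Schneider)** *With $c_d=\pi^{(1+d)/2}/\Gamma((1+d)/2)$, let*
$$\mathcal V(X,Y)=\iint w(t,t')\,|\mathcal F_\mu(t,t')|^2\,dt\,dt',\qquad w(t,t')=\big(c_ac_b|t|^{1+a}|t'|^{1+b}\big)^{-1},$$
*and $\mathcal R(X,Y)=\mathcal V(X,Y)/\sqrt{\mathcal V(X,X)\mathcal V(Y,Y)}$, with $0/0=0$. Evaluating these at the conditional law given $Z=z$, and averaging over $z$, gives $\mathcal V(X,Y|Z)$ and $\mathcal R(X,Y|Z)$.*

Write $H_d$ for the Sobolev space $H^{(d+1)/2}(\mathbb R^d)$. Its elements have integrable Fourier transforms.

**Lemma 2**

1. *$|\mathcal F_\mu(t,t')|^2\le\min(1,a|t|^2)\min(1,b|t'|^2)$, and this bound is integrable against $w$.*
2. *If $\phi$ is a finite sum of products $f(x)g(y)$ with $f\in H_a$ and $g\in H_b$, then $|\int\phi\,d\mu|\le M\|\phi\|_{H_a\otimes H_b}\sqrt{\mathcal V(X,Y)}$.*
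3. *$|\mathcal F_\mu(t,t')|\le M\sqrt{\mathcal V(X,Y)}$, where $M$ depends only on $a$, $b$ and an upper bound for $|t|+|t'|$.*

**Proof** For (1), apply Cauchy–Schwarz to the covariance of the two exponentials. For (2), Fourier inversion and Cauchy–Schwarz give $|\int\phi\,d\mu|^2\le M\,\mathcal V(X,Y)\iint|\hat\phi|^2/w$. For (3), apply (2) to the exponentials multiplied by smooth cutoffs equal to one on the cubes. ∎

## 4. Formal Problem Setup

Let $\mathcal P$ be the set of positive densities on $[0,1]^n$. For $0<\kappa<1$, let $\mathcal P_\kappa$ consist of the $C^\infty$ densities with $|p-1|\le\kappa$.

**Definition 3 (Statements and scores)** *A statement is a triple $\sigma=(A,B|C)$ of disjoint subsets of $V$, with $A,B$ nonempty. It splits a set $S$ if $S\subseteq A\cup B$ and $S$ meets both $A$ and $B$. For $X\sim p$, its score is $\mathcal V_\sigma(p)=\mathcal V(X_A,X_B|X_C)$. The score of a list $\Sigma$ is $\mathcal V_\Sigma=\sum_{\sigma\in\Sigma}\mathcal V_\sigma$.*

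A DAG $G$ has two standard lists. The *local list* $\Sigma^{\rm loc}$ consists of the statements $(v,L_v|\mathrm{pa}(v))$, where $L_v$ contains the vertices other than $v$ that are neither descendants nor parents of $v$. Given a topological numbering, the *ordered list* $\Sigma^{\rm ord}$ uses $B_v=\{1,\dots,v-1\}\setminus\mathrm{pa}(v)$ in place of $L_v$. Statements with an empty second set are omitted.

**Definition 4 (Fitted network and fit error)** *Let*
$$p_G(x)=\prod_{v\in V}p(x_v|x_{\mathrm{pa}(v)}),\qquad \mathcal D_G(p)=\sup_{t\in[-1,1]^n}|\mathcal F_p(t)-\mathcal F_{p_G}(t)|^2 .$$

Thus $p_G$ is the network obtained when every conditional density is estimated without error. The distance underlying $\mathcal D_G$ is weakly continuous, and it separates laws on the cube because their characteristic functions are analytic. By compactness, $\mathcal D_G(p_k)\to0$ if and only if the Wasserstein distance between $p_k$ and $(p_k)_G$ tends to zero.

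**Definition 5 (Certification and stable implication)** *A list $\Sigma$ certifies $G$ on a class of densities if every sequence in the class with $\mathcal V_\Sigma(p_k)\to0$ has $\mathcal D_G(p_k)\to0$. It stably implies $\sigma$ on the class if every such sequence has $\mathcal V_\sigma(p_k)\to0$.*

We allow arbitrary lists, including statements that $G$ does not assert.

## 5. Certification

Fix $t\in\mathbb R^n$, and write
$$e_S=\exp\Big(\mathrm i\sum_{v\in S}t_vX_v\Big),\qquad F_{S|C}=\mathbb E[e_S|X_C].$$
The notation $U\approx U'$ means $\mathbb E|U-U'|\le M\sqrt{\mathcal V_\Sigma(p)}$, with $M$ depending only on $n$ and an upper bound for $|t|$. The positive results rest on the following lemma. Lemmas 6–8 are proved in Appendix A.

**Lemma 6 (Factorization)** *Let $K_1,\dots,K_r,C$ be disjoint, and let $K=\bigcup_jK_j$. Suppose that every subset of $K$ meeting at least two of the $K_j$ is split by a member of $\Sigma$ with conditioning set $C$. Then $F_{K|C}\approx\prod_jF_{K_j|C}$.*

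The counterexamples start from a *discrete model*. It assigns to each vertex a sign $\varepsilon_v\in\{\pm1\}$ and a hidden symbol $h_v$ from a finite set, identified with $\{0,\dots,m_v-1\}$. We describe its law by a density $q$ relative to the uniform law, and require $|q-1|\le\kappa$. The fit $q_G$ treats $(\varepsilon_v,h_v)$ as the variable at $v$.

With all $U_v,U'_v$ independent and uniform on $[0,1)$, and independent of the model, set
$$Y_v=\frac{1+\varepsilon_v}{4}+\frac{U_v}{2},\qquad X_v^{(k)}=\frac{1+\varepsilon_v}{4}+\frac1{2k}\Big(\lfloor kU_v\rfloor+\frac{h_v+U'_v}{m_v}\Big).$$
Let $p_k$ be the density of $X^{(k)}$. The hidden symbols barely affect distances, but conditioning reveals them completely.

**Lemma 7 (Encoding)**

1. *$|p_k-1|\le\kappa$. For disjoint $S,C$, the function $F_{S|C}$ under $p_k$ differs from $\mathbb E[e^{\mathrm i\langle t_S,Y_S\rangle}|\varepsilon_C,h_C]$ by at most $\sum_v|t_v|/(2k)$.*
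2. *The score of $(A,B|C)$ under $p_k$ converges. Its limit is zero if and only if $\varepsilon_A$ and $\varepsilon_B$ are independent given $(\varepsilon_C,h_C)$.*
3. *If $\varepsilon$ has different laws under $q$ and $q_G$, then $\liminf_k\mathcal D_G(p_k)>0$.*
4. *There are densities in $\mathcal P_\kappa$ whose scores and fit errors differ from those of $p_k$ by $o(1)$.*

The next construction places dependence at one conditioning set and removes it at all others.

**Lemma 8 (Isolated dependence)** *Let $S,C$ be disjoint, with $|S|\ge2$. For every $\kappa$ there are a discrete model and $\tau>0$ such that, for every $D\subseteq V$, the density of $\varepsilon$ given $h_D$ is*
$$\prod_{v\in S}\big(1+\bar\alpha_v(h_D)\,\varepsilon_v\big)+\tau\,\mathbf 1\{D=C\}\prod_{v\in S}\varepsilon_v \tag{1}$$
*for some functions $\bar\alpha_v$ depending on $D$. Along its encoding, statements that split $S$ and have conditioning set $C$ have positive limiting scores. All other scores tend to zero.*

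For some graphs, the fit can fail without any score detecting it.

**Lemma 9 (Two obstructions)** *If $G$ contains a v-structure or an induced path on four vertices, then every $\mathcal P_\kappa$ contains a sequence along which the score of every statement tends to zero, while $\liminf\mathcal D_G>0$.*

**Proof** We apply Lemma 7. Below, $\lambda>0$ is small and unspecified hidden symbols are constant. Signs absent from $q$ are independent of everything else, so they drop out of all conditional laws. In particular, $q_G$ can be computed on the induced subgraph.

For a v-structure $1\to3\leftarrow2$, let $h_1=\xi$ and $h_2=\zeta$ be signs, and take
$$q=(1+\lambda\xi\zeta)(1+\lambda\xi\zeta\varepsilon_3).$$
Only one $\varepsilon_v$ occurs, so all scores tend to zero. We have $\mathbb E_q\varepsilon_3=\lambda^2$. Under $q_G$ the signs $\xi,\zeta$ are independent, so $\mathbb E_{q_G}\varepsilon_3=0$.

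Now let $1-2-3-4$ be an induced path with no v-structure. Let $h_2=(\xi,\xi')$ and $h_3=(\zeta,\zeta')$ be pairs of signs, and take
$$q=(1+\lambda\xi\zeta)(1+\alpha\varepsilon_1+\beta\varepsilon_4),$$
$$\alpha=\lambda(1+\xi'\zeta')(\xi-\lambda\zeta),\qquad \beta=\lambda(1-\xi'\zeta')(\zeta-\lambda\xi).$$
Given $(h_2,h_3)$, the means of $\varepsilon_1$, $\varepsilon_4$ and $\varepsilon_1\varepsilon_4$ are $\alpha$, $\beta$ and $0$. Moreover,
$$\alpha\beta=0,\qquad \mathbb E[\alpha|h_3]=0,\qquad \mathbb E[\beta|h_2]=0 .$$
Hence $\varepsilon_1,\varepsilon_4$ are uncorrelated, and so independent, given any subset of $\{h_2,h_3\}$. Conditioning on vertex 1 or 4 leaves at most one sign that occurs in $q$. Thus all scores tend to zero.

Under $q_G$ the four vertices form a Markov chain with the same adjacent marginals as $q$. Therefore
$$\mathbb E_{q_G}[\varepsilon_1\varepsilon_4]=\mathbb E\big[\mathbb E[\alpha|h_2]\,\mathbb E[\beta|h_3]\big]=\lambda^3(1-\lambda^2)^2\ne0=\mathbb E_q[\varepsilon_1\varepsilon_4].\qquad∎$$

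Call $S\subseteq V$ *disconnected* if its induced subgraph has at least two components. Let $N(S)$ be the set of vertices adjacent to every vertex of $S$.

**Theorem 10 (Certification dichotomy)** *For every DAG $G$, list $\Sigma$ and $\kappa\in(0,1)$, the following are equivalent.*

1. *There is $M$ such that $\mathcal D_G(p)\le M\,\mathcal V_\Sigma(p)$ for all $p\in\mathcal P$.*
2. *$\Sigma$ certifies $G$ on $\mathcal P_\kappa$.*
3. *Both of these conditions hold:*
   * *(a) $G$ has no v-structure and no induced path on four vertices;*
   * *(b) every disconnected set $S$ is split by a member of $\Sigma$ whose conditioning set is exactly $N(S)$.*

*When (a) holds, some list of at most $n-1$ d-separations of $G$ satisfies (b).*

The proof is in Appendix B.

### 5.1. The Local Markov Property

The theorem settles the use suggested by Póczos and Schneider.

**Corollary 11** *The local list certifies $G$, on $\mathcal P$ or on any $\mathcal P_\kappa$, if and only if $G$ has none of these induced subgraphs:*

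* *a v-structure;*
* *a path on four vertices;*
* *two disjoint edges;*
* *the graph with arrows $1\to2\to3\to4$ and $2\to4$.*

This is also proved in Appendix B. For example, the local list certifies a naive Bayes network. It fails for two disjoint edges, although a different single statement certifies that graph.

### 5.2. Stable Implications

**Theorem 12** *On $\mathcal P$, and on each $\mathcal P_\kappa$, a list $\Sigma$ stably implies $\sigma=(A,B|C)$ if and only if every set split by $\sigma$ is split by a member of $\Sigma$ with conditioning set $C$.*

**Proof** Suppose the condition holds and $\mathcal V_\Sigma(p_k)\to0$. Lemma 6 gives $\mathbb E|F_{A\cup B|C}-F_{A|C}F_{B|C}|^2\to0$ for each $t$, since the difference is bounded. Lemma 2(1) and dominated convergence give $\mathcal V_\sigma(p_k)\to0$. If the condition fails for $S$, apply Lemma 8 to $S,C$, followed by Lemma 7(4). ∎

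In particular, weak union and contraction, the two semi-graphoid rules that change the conditioning set, are both unstable.

**Corollary 13** *If $G$ has in-degrees at most $d$, any list that stably implies all its d-separations on some $\mathcal P_\kappa$ has at least $2^{n-d-1}-1$ members.*

**Proof** Let $v$ be childless. Every $C$ with $\mathrm{pa}(v)\subseteq C\subsetneq V\setminus\{v\}$ d-separates $v$ from the remaining vertices. By Theorem 12, each such $C$ must occur as a conditioning set in the list. ∎

For mutual information, the ordered list, with at most $n-1$ members, suffices (Kenig, 2021).

### 5.3. Correlation and Other Measures

Distance variances on a cube are bounded above, so $\mathcal V\le M\mathcal R$. Laws with a common density bound form a weakly compact set on which the distance variance is continuous and positive. Thus also $\mathcal R\le M\mathcal V$ on classes of densities uniformly bounded above and below. It follows that Theorem 10, Corollaries 11 and 13, and the results of Section 6 hold with $\mathcal R$ in place of $\mathcal V$. So does Theorem 12 on $\mathcal P_\kappa$.

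More generally, let $\mathcal W\ge0$ be a weakly continuous function of the law of $(X,Y)$ that vanishes exactly at independence. For each $\eta>0$, compactness gives $M$ with $\mathcal W\le\eta+M\mathcal V$ and $\mathcal V\le\eta+M\mathcal W$. These inequalities survive averaging over conditional laws. Hence the averaged version of $\mathcal W$ has the same certifying lists and stable implications. Examples are the Gaussian-kernel and Wasserstein distances between a joint law and the product of its marginals.

## 6. Sharp Exponents for Smooth Densities

The examples above oscillate increasingly fast, so we now impose a uniform smoothness bound. For $s>0$, let
$$\mathcal H_s=\{p\in\mathcal P:\ p\ge1/2,\ \|p\|_{C^s}\le2\}.$$
Writing $s=m+\gamma$ with $m$ an integer and $0<\gamma\le1$, the norm is the maximum of the supremum norms of the derivatives of orders $0,\dots,m$ and the $\gamma$-Hölder constants of those of order $m$.

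Fix a topological numbering. For each $v$ with $b_v=|B_v|>0$, define:

* $\nu_{v1}=1$ if $v$ has a child, and $\nu_{v1}=\infty$ otherwise;
* $\nu_{v2}=1$ if some vertex of $B_v$ has a child later than $v$, and $\nu_{v2}=\infty$ otherwise;
* $\nu_{v3}=1$ if $v$ shares a child with a vertex of $B_v$, and $\nu_{v3}=\nu_{v1}+\nu_{v2}$ otherwise.

Put
$$\theta^*=\min_{v:\,b_v>0}\ \min\Big\{1,\ \frac{2s(1+\nu_{v1})}{2s+2},\ \frac{2s(1+\nu_{v2})}{2s+b_v+1},\ \frac{2s(1+\nu_{v3})}{2s+b_v+3}\Big\}. \tag{2}$$

**Theorem 14 (Ordered list)** *Let $G$ be a topologically numbered DAG that is not complete. For each $0<\theta<\theta^*$ there is $M$ such that*
$$\mathcal D_G(p)\le M\,\mathcal V_{\Sigma^{\rm ord}}(p)^\theta\qquad\text{for all }p\in\mathcal H_s .$$
*Conversely, $\mathcal H_s$ contains a sequence with $0<\mathcal V_{\Sigma^{\rm ord}}\to0$ and $\mathcal D_G\ge M^{-1}\mathcal V_{\Sigma^{\rm ord}}^{\,\theta^*}$.*

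The three ratios in (2) correspond to a violation that oscillates in $x_v$, in $x_{B_v}$, or in both. The weight $w$ discounts the oscillation, but later conditional densities can oscillate in step and turn it into a low-frequency error. The number $\nu$ counts how many later vertices this takes.

If a directed path visits all vertices, the local and ordered lists coincide. For example, every Markov chain $1\to\dots\to n$ with $n\ge4$ has exponent $\min\{1,2s/(s+1)\}$. Other graphs need much more smoothness.

**Corollary 15 (Local list, worst case)** *Let $n\ge3$ and $\theta_n=\min\{1,4s/(2s+n+1)\}$. For every DAG on $n$ vertices and $0<\theta<\theta_n$, we have $\mathcal D_G\le M\,\mathcal V_{\Sigma^{\rm loc}}^{\,\theta}$ on $\mathcal H_s$. For one v-structure with $n-3$ isolated vertices, this fails for every $\theta>\theta_n$.*

The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

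## 7. Conclusion

For positive densities on a cube, we classified the lists of conditional distance covariances that certify a fitted network, and the implications that remain valid approximately. Under Hölder bounds, we found the sharp exponent of every nonempty ordered list and the worst exponent of the local list. We have not determined the exponent of the local list for each individual graph, the behavior at the endpoint exponent, or the growth of the constants with $n$.

## Appendix A. Proofs of Lemmas

### Proof of Lemma 6

Let $(A,B|C)\in\Sigma$ and $T\subseteq A\cup B$. Apply Lemma 2(3) conditionally, with the frequencies outside $T$ set to zero, and use Jensen's inequality. This gives
$$F_{T|C}\approx F_{T\cap A|C}\,F_{T\cap B|C}. \tag{3}$$

We show $F_{S|C}\approx\prod_jF_{S\cap K_j|C}$ for all $S\subseteq K$ by induction on $|S|$. This is an equality if $S$ lies in one block. Otherwise some $(A,B|C)\in\Sigma$ splits $S$, and
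$$F_{S|C}\approx F_{S\cap A|C}F_{S\cap B|C}\approx\prod_jF_{S\cap A\cap K_j|C}\,F_{S\cap B\cap K_j|C}\approx\prod_jF_{S\cap K_j|C}.$$
The outer steps use (3), and the middle step uses the induction hypothesis. The errors add because all factors have modulus at most one. ∎

### Proof of Lemma 7

The variable $X_v^{(k)}$ is in bijection with $(\varepsilon_v,h_v,\lfloor kU_v\rfloor,U'_v)$, and this bijection carries the uniform law to the uniform law. Hence $p_k(x)=q(\varepsilon(x),h(x))$, and the same relation holds for every marginal. In particular, $(p_k)_G$ is the encoding of $q_G$.

The law of $Y_{V\setminus C}$ given $X_C^{(k)}$ is its law given $(\varepsilon_C,h_C)$. Since $|X_v^{(k)}-Y_v|\le1/(2k)$, part (1) follows.

By part (1), Lemma 2(1) and dominated convergence, the score tends to $\mathcal V(Y_A,Y_B|\varepsilon_C,h_C)$. Each $Y_v$ is in bijection with $\varepsilon_v$ together with independent noise. This proves (2).

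The functions $\mathcal F_{p_k}$ and $\mathcal F_{(p_k)_G}$ tend to the characteristic functions of $Y$ under $q$ and $q_G$. Under the hypothesis of (3), these are distinct analytic functions, so they differ somewhere in $[-1,1]^n$.

For (4), fix $k$ and convolve the periodic extension of $p_k$ with a smooth probability kernel. The result is in $\mathcal P_\kappa$. As the bandwidth tends to zero, all marginals converge in $L^1$ and stay in $[1-\kappa,1+\kappa]$, so their products and ratios also converge in $L^1$. The fitted density and each $F_{S|C}$ therefore converge in $L^1$, and the scores converge by Lemma 2(1). Choose the bandwidth so that the scores and fit error change by at most $1/k$. ∎

### Proof of Lemma 8

Let $\Gamma$ be the group of vectors in $\{\pm1\}^S$ whose coordinates have product one. If $\chi$ is uniform on $\Gamma$ and $\emptyset\ne T\subseteq S$, then
$$\mathbb E\prod_{v\in T}\chi_v=\mathbf 1\{T=S\}. \tag{4}$$

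Let $W$ range over the nonempty sets with $C\subseteq W\subseteq V$. Take independent uniform elements $g_{W,u}\in\Gamma$ for $u\in W$, and put
$$h_u=(g_{W,u})_{W\ni u},\qquad \chi_W=\prod_{u\in W}g_{W,u}.$$
Given $h_D$, the vectors $\chi_W$ with $W\subseteq D$ are known, and the others are independent and uniform on $\Gamma$.

Let $c_W=-(-1)^{|W\setminus C|}$. Since $C\ne V$,
$$\sum_{W\not\subseteq D}c_W=\sum_{C\subseteq T\subseteq D}(-1)^{|T\setminus C|}-\sum_{C\subseteq T\subseteq V}(-1)^{|T\setminus C|}=\mathbf 1\{D=C\}. \tag{5}$$
Fix $v_0\in S$ and define
$$\alpha_{v_0}=\lambda\sum_Wc_W\chi_{W,v_0},\qquad \alpha_v=\lambda\sum_W\chi_{W,v}\quad(v\in S\setminus\{v_0\}),\qquad q=\prod_{v\in S}(1+\alpha_v\varepsilon_v).$$
For small $\lambda>0$, this is a density with $|q-1|\le\kappa$, and $h$ is uniform under it.

Write $\alpha_v=\bar\alpha_v+\beta_v$, where $\bar\alpha_v$ collects the terms with $W\subseteq D$. For nonempty $T\subseteq S$, expand $\prod_{v\in T}\beta_v$. By (4), a term has nonzero mean given $h_D$ only if $T=S$ and all its factors use the same $W$. By (5),
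$$\mathbb E\Big[\prod_{v\in T}\beta_v\,\Big|\,h_D\Big]=\lambda^{|S|}\,\mathbf 1\{T=S,\ D=C\}.$$
Expanding $q$ in the $\beta_v$ now gives (1), with $\tau=\lambda^{|S|}$.

If $D\ne C$, the signs are mutually independent given $h_D$, and hence given $(\varepsilon_D,h_D)$. If $D=C$, the signs outside $S$, including $\varepsilon_C$, are independent noise. By (1), the joint density of $(\varepsilon_A,\varepsilon_B)$ minus the product of its marginals is then $\tau\prod_{v\in S}\varepsilon_v$ if $(A,B|C)$ splits $S$, and zero otherwise. Lemma 7(2) finishes the proof. ∎

## Appendix B. Proofs of Theorem 10 and Corollary 11

Clearly (1) implies (2), and Lemma 9 shows that (2) implies (a). Assume (a) from now on.

**Decomposing the graph.** There is no induced four-cycle, since its last vertex in a topological order would form a v-structure. Every connected induced subgraph therefore has a vertex adjacent to all its other vertices (Wolk, 1965). Indeed, take $v$ of maximal degree in the subgraph. If $v$ does not qualify, there is an induced path $v-u-u'$. By maximality, $v$ has a neighbor $v'\ne u$ that is not adjacent to $u$. Then $v',v,u,u'$ induce a path or a cycle, a contradiction.

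Build a tree of pairs $(C,K)$ from the root $(\emptyset,V)$, stopping when $K=\emptyset$:

* If $K$ has components $K_1,\dots,K_r$ with $r\ge2$, call the pair a *fork* and give it the successors $(C,K_j)$.
* If $K$ is connected, choose $v\in K$ adjacent to the rest of $K$. The successor is $(C\cup v,K\setminus v)$.

By induction, $C$ is complete, and the neighbors outside $K$ of each vertex of $K$ are exactly the vertices of $C$.

If $S\subseteq K$ meets two components at a fork, then $S$ is disconnected and $N(S)=C$. Conversely, follow a disconnected set $S$ down from the root for as long as $S\subseteq K$. A chosen vertex $v$ cannot belong to $S$, since it would connect $S$. So the descent ends at a fork where $S$ meets two components. Thus (b) says exactly that the hypothesis of Lemma 6 holds at every fork.

**Decomposing the fit.** Let $\ell_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\log p(x_I)$, so that $\log p(x_I)=\sum_{J\subseteq I}\ell_J$. With no v-structures, the subsets of $\mathrm{pa}(v)\cup v$ containing $v$ are exactly the complete sets whose last vertex is $v$. Hence $\log p_G=\sum_J\ell_J$, summed over nonempty complete sets.

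Let $\pi_{K|C}=\exp\sum_J\ell_J$, now summed over complete sets $J\subseteq C\cup K$ that meet $K$. Then $\pi_{V|\emptyset}=p_G$ and $\pi_{\emptyset|C}=1$. The two kinds of step give, respectively,
$$\pi_{K|C}=\prod_j\pi_{K_j|C},\qquad \pi_{K|C}=p(x_v|x_C)\,\pi_{K\setminus v|C\cup v}.$$
So each $\pi_{K|C}$ is a conditional density. Its characteristic function $\tilde F_{K|C}$ satisfies, respectively,
$$\tilde F_{K|C}=\prod_j\tilde F_{K_j|C},\qquad \tilde F_{K|C}=\mathbb E\big[e_v\tilde F_{K\setminus v|C\cup v}\,\big|\,X_C\big]. \tag{6}$$

**(3) implies (1).** The true functions $F_{K|C}$ satisfy the second identity in (6) exactly. They satisfy the first up to $\approx$ wherever Lemma 6 applies. Induction from the leaves gives
$$F_{K|C}\approx\tilde F_{K|C}\quad\text{if Lemma 6 applies at every fork at or below }(C,K). \tag{7}$$
Under (b), apply this at the root, uniformly in $t\in[-1,1]^n$, and square.

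**(2) implies (b).** Suppose (b) fails for $S$, and let $(C,K)$ be its fork. Take the encoded sequence $p_k$ of Lemma 8 for $S,C$. Then $\mathcal V_\Sigma(p_k)\to0$.

Let $t$ be the indicator vector of $S$. The vertices removed and the components left aside between the root and $(C,K)$ avoid $S$, so they contribute factors equal to one in (6). Thus
$$\mathcal F_{p_k}(t)-\mathcal F_{(p_k)_G}(t)=\mathbb E\Big[F_{S|C}-\prod_j\tilde F_{K_j|C}\Big].$$
Each $K_j$ is connected, so every fork below $(C,K_j)$ has a conditioning set strictly larger than $C$. Apply (7) with the list of all statements whose conditioning set differs from $C$. Its score tends to zero, so we may replace $\tilde F_{K_j|C}$ by $F_{K_j|C}=F_{S\cap K_j|C}$ at a cost of $o(1)$.

Each $S\cap K_j$ is a proper subset of $S$. Formula (1) and Lemma 7(1) therefore show that the difference converges to
$$\tau\Big(\int_0^1\operatorname{sign}(y-\tfrac12)\,e^{\mathrm iy}\,dy\Big)^{|S|}\ne0 .$$
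By Lemma 7(4), $\Sigma$ does not certify $G$ on $\mathcal P_\kappa$.

**A short list.** At each fork, take $(K_j,\,K_{j+1}\cup\dots\cup K_r\,|\,C)$ for $j<r$. A set meeting two components is split by the statement for the first component it meets, so (b) holds. The number of statements is the number of leaves minus one, which is at most $n-1$. Each statement is a separation in the undirected graph. It is a d-separation because, without v-structures, moralizing an ancestral subgraph adds no edges. ∎

### Proof of Corollary 11

The first two subgraphs violate (a). For the others, note that the local statement of $v$ can split $S$ only if $v\in S$.

For induced edges $1\to2$ and $3\to4$, take $S=\{2,4\}$. Both its vertices have a parent outside $N(S)$, so (b) fails. For the last subgraph, take $S=\{1,4\}$. The statement of vertex 1 does not split $S$, because 4 is a descendant of 1. Vertex 4 has the parent $3\notin N(S)$. Again (b) fails.

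Conversely, suppose none of the four occurs. Let $S$ be disconnected, with fork $(C,K)$. It suffices to find a childless $v\in S$ that is a singleton component of $K$. Then $\mathrm{pa}(v)=C$, and its local statement splits $S$.

At most one component of $K$ contains an edge, so $S$ contains a singleton component $v$. Suppose $v$ has a child $c$, necessarily in $C$. With no v-structures, $c\to u$ for every $u\in K\setminus v$. An edge within $K\setminus v$ would produce the last forbidden subgraph, so all components are singletons.

Choose $u\in S\setminus v$. If $u$ had a child $c'$, the same argument would give $c'\to v$, producing the directed cycle $v\to c\to u\to c'\to v$. So $u$ is childless, as required. ∎

## Appendix C. Upper Bounds in Theorem 14 and Corollary 15

**Approximation tools.** Fix an integer $r>s+n+1$. On $[0,1]^d$, let $\mathcal S_k$ be the tensor-product splines of degree $r$ with simple knots at the multiples of $2^{-k}$, and put $\mathcal S_{-1}=\{0\}$. Let $\Pi_k$ be the $L^2$ projection onto $\mathcal S_k\ominus\mathcal S_{k-1}$. We use the standard direct and inverse estimates (Schumaker, 2007):
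$$\|\Pi_kf\|_2\le M2^{-k\sigma}\|f\|_{C^\sigma}\quad(0<\sigma\le r),\qquad \|f\|_{H^r}\le M2^{kr}\|f\|_2\quad(f\in\mathcal S_k). \tag{8}$$
There is a linear extension operator $E$ from the cube to $\mathbb R^d$ that is bounded on both $L^2$ and $H^r$ (Stein, 1970, Chapter VI). For $d\le n$, Hölder's inequality on the Fourier side then gives
$$\|Ef\|_{H_d}\le M2^{k(d+1)/2}\|f\|_2\qquad(f\in\mathcal S_k). \tag{9}$$

**Telescoping.** Let $p^{(v)}=p(x_1,\dots,x_v)\prod_{j>v}p(x_j|x_{\mathrm{pa}(j)})$, so that $p^{(0)}=p_G$ and $p^{(n)}=p$. For a fixed $v$, write $y=x_{B_v}$ and $z=x_{\mathrm{pa}(v)}$. Then
$$p^{(v)}-p^{(v-1)}=p(z)\,\mu_z(x_v,y)\prod_{j>v}p(x_j|x_{\mathrm{pa}(j)}),\qquad \mu_z=p(x_v,y|z)-p(x_v|z)p(y|z).$$
This vanishes if $B_v=\emptyset$. Otherwise, freeze $z$, the coordinates after $v$, and $t\in[-1,1]^n$. Set
$$\phi(x_v,y)=e^{\mathrm i\langle t,x\rangle}\prod_{j>v}p(x_j|x_{\mathrm{pa}(j)}),\qquad \eta_z^2=\mathcal V(X_v,X_{B_v}|X_{\mathrm{pa}(v)}=z).$$
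It is enough to prove
$$\Big|\iint\mu_z\phi\Big|\le M\eta_z^\theta. \tag{10}$$
Indeed, integrating over the frozen coordinates, using Jensen's inequality and summing over $v$ then gives $|\mathcal F_p(t)-\mathcal F_{p_G}(t)|\le M\mathcal V_{\Sigma^{\rm ord}}^{\theta/2}$.

**Bounds at each scale.** All marginal and conditional densities have uniformly bounded $C^s$ norms, because $p\in\mathcal H_s$. Let $\Pi_{kl}=\Pi_k\otimes\Pi_l$, acting in $x_v$ and $y$ respectively, and put $\beta=(b_v+1)/2$. Then
$$\|\Pi_{kl}\mu_z\|_2\le M\min\big\{\eta_z2^{k+\beta l},\ 2^{-s\max(k,l)}\big\}. \tag{11}$$
For the first bound, test $\mu_z$ against a unit vector in the range of $\Pi_{kl}$, extend that vector by $E\otimes E$, and use Lemma 2(2) and (9). Operator norms multiply under Hilbert tensor products. For the second bound, apply (8) in either variable.

We also have $\|\Pi_{kl}\phi\|_2\le M2^{-\omega(k,l)}$, with $\omega$ as follows.

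* If $v$ shares a child with a vertex of $B_v$, take $\omega=s\max(k,l)$.
* Otherwise $\phi=f(x_v)g(y)$, with both factors bounded in $C^s$. If $\nu_{v1}=\infty$, we can take $f$ to be a bounded multiple of an exponential, and likewise $g$ if $\nu_{v2}=\infty$. Take $\omega=\sigma_1k+\sigma_2l$, where $\sigma_j=s$ if $\nu_{vj}=1$ and $\sigma_j=r$ otherwise.

By Parseval's identity, (11), and $\min(x,x')\le x^\theta x'^{\,1-\theta}$,
$$\Big|\iint\mu_z\phi\Big|\le M\eta_z^\theta\sum_{k,l\ge0}2^{\Psi(k,l)},\qquad \Psi=\theta(k+\beta l)-(1-\theta)s\max(k,l)-\omega(k,l).$$
The function $\Psi$ is linear on each of the cones $k\ge l$ and $l\ge k$. The series therefore converges if $\Psi$ is negative at $(1,0)$, $(0,1)$ and $(1,1)$.

At these points, $\omega$ equals $s\nu_{v1}$, $s\nu_{v2}$ and $s\nu_{v3}$ respectively, whenever that number is finite. Negativity then says exactly that $\theta$ is below the corresponding ratio in (2). When the number is infinite, $\omega\ge r>1+\beta$ and negativity is automatic. This proves (10).

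**The local list.** Since $B_v\subseteq L_v$, the function $\mu_z$ is a marginal of the analogous difference of densities for $(X_v,X_{L_v})$. Treat the additional coordinates as new integration variables on which $\phi$ does not depend. The same proof applies, with the same numbers $\nu_{vj}$ and with $b_v$ replaced by $|L_v|$.

Always $|L_v|\le n-1$. If $\nu_{v3}<\infty$, then $v$ has a child and $|L_v|\le n-2$. Hence each of the three ratios is at least $4s/(2s+n+1)$. ∎

## Appendix D. Lower Bounds in Theorem 14 and Corollary 15

**An oscillating function.** Choose a real $\psi\in C_c^\infty(0,1)$, extended periodically, such that $\rho=\psi^{(n)}$ has $\int_0^1\rho^2=1$. Then $\int_0^1\rho=0$. By analyticity, there is $t_0\in[-1,1]$ with $\gamma_0=\int_0^1\rho(x)e^{\mathrm it_0x}dx\ne0$.

For integers $R\ge1$ and $1\le d\le n$, the function $f(y)=\rho(Ry_1)\mathbf 1_{[0,1]^d}(y)$ satisfies
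$$\int|\mathcal F_f(t)|^2|t|^{-d-1}dt\le MR^{-d-1}. \tag{12}$$
On $|t|\ge R$, this follows from Plancherel's theorem. On $|t|<R$, write $f=R^{-n}\partial_1^ng$ with $g=\psi(Ry_1)\mathbf 1_{[0,1]^d}$. Then $|\mathcal F_f|^2\le(|t|/R)^{d+1}|\mathcal F_g|^2$, and Plancherel's theorem applies again.

**The densities.** Suppose first that $\theta^*<1$, and fix a vertex $v$ and a ratio attaining (2). Let $\nu$ be the corresponding $\nu_{vj}$. By its definition, we can choose $u\in B_v$ and a set $J$ of $\nu$ vertices later than $v$ as in the table. Here $\xi=\rho(R_1x_v)$, $\zeta=\rho(R_2x_u)$ and $R\ge2$ is an integer.

| Ratio in (2) | $(R_1,R_2)$ | Vertices of $J$ | Factors |
|---|---|---|---|
| first | $(R,1)$ | a child $j$ of $v$ | $g_j=\xi$ |
| second | $(1,R)$ | a child $j$ of $u$ | $g_j=\zeta$ |
| third, $\nu=1$ | $(R,R)$ | a common child $j$ of $v,u$ | $g_j=\xi\zeta$ |
| third, $\nu=2$ | $(R,R)$ | a child $j$ of $v$ and a child $j'\neq j$ of $u$ | $g_j=\xi,\ g_{j'}=\zeta$ |

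With $\delta=\lambda R^{-s}$, define
$$p=(1+\delta\xi\zeta)\prod_{j\in J}\big(1+\delta g_j\,\rho(x_j)\big). \tag{13}$$
Every nonconstant term in the expansion has $C^s$ norm at most $M\delta R^s=M\lambda$. Integrating in reverse topological order shows that $\int p=1$. So $p\in\mathcal H_s$ for a small fixed $\lambda>0$.

**The score.** The variables before $v$ are independent and uniform. Each variable after $v$ depends on its predecessors only through its parents. Hence only the ordered statement of $v$ fails, and there $\mu_z=\delta\xi\zeta$ for every $z$. By (12),
$$0<\mathcal V_{\Sigma^{\rm ord}}(p)\le M\delta^2R_1^{-2}R_2^{-b_v-1}. \tag{14}$$

**The fit error.** Since $u\notin\mathrm{pa}(v)$, fitting removes the first factor of (13) and keeps the others. Thus
$$p-p_G=\delta\xi\zeta\prod_{j\in J}\big(1+\delta g_j\rho(x_j)\big).$$
Set $t_j=t_0$ for $j\in J$. Also use $t_0$ at $v$ if $R_1=1$, and at $u$ if $R_2=1$. Set all other frequencies to zero.

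Expand the product. A term containing a factor of frequency $R$ exactly once integrates to zero, so only the term using every $g_j$ remains. Its Fourier transform at $t$ is $\delta^{1+\nu}\gamma_0$ or $\delta^{1+\nu}\gamma_0^2$. Therefore
$$\mathcal D_G(p)\ge M^{-1}R^{-2s(1+\nu)}. \tag{15}$$
The powers of $R^{-1}$ in (15) and (14) are the numerator and denominator of the chosen ratio. Letting $R\to\infty$ proves the lower bound.

If $\theta^*=1$, take any $v$ with $b_v>0$, any $u\in B_v$, and $p=1+\delta\rho(x_v)\rho(x_u)$ with $\delta\to0$. The score and the fit error are both of order $\delta^2$. This completes the proof of Theorem 14.

**The local list.** Let $G$ consist of $u\to j\leftarrow v$ and $n-3$ isolated vertices, and use the third row of the table. Only the local statements of $u$ and $v$ fail, and $|L_u|=|L_v|=n-2$. By (12) and (15),
$$\mathcal V_{\Sigma^{\rm loc}}(p)\le MR^{-2s-n-1},\qquad \mathcal D_G(p)\ge M^{-1}R^{-4s}.$$
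This excludes $\theta>4s/(2s+n+1)$. The density $1+\delta\rho(x_v)\rho(x_u)$ excludes $\theta>1$. ∎
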